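\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{mathtools}
\begin{document}
\title{Optimal Generalization Bounds for Set-to-Set Matching with Recombined Negatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Bounds with Recombined Negatives}
\institute{}
\maketitle

\begin{abstract}
In set-to-set matching, negative examples are made by recombining the sets in $n$ positive pairs.
For every way of choosing the recombined pairs, we determine the worst-case generalization gap up to a constant factor: it is the value of an explicit linear program.
Among all choices of equal size that use between $n$ pairs and half of all pairs, the uniformly random one is the worst, up to a constant.
Over models that generalize at rate $n^{-1/2}$ on full grids of negatives, $k$ random negatives per positive leave a gap of order $\sqrt{\log(n/k)/\log n}$, whereas $k$ in-batch negatives leave a gap of order $k^{-1/2}$.
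We also characterize the samplers that preserve uniform convergence for every model.
Random sampling does so if and only if it uses $n^{2-o(1)}$ negatives.
\end{abstract}

\section{Introduction}
A set-to-set matching model is usually trained on positive pairs $(\mathcal{X}_i,\mathcal{Y}_i)$, with some of the pairs $(\mathcal{X}_i,\mathcal{Y}_j)$, $i\neq j$, serving as negatives.
Kimura~\cite{kimura} gave a margin bound for general score classes and an RKHS bound for this procedure, and optimized the latter to obtain a ratio of two negatives per positive.
That analysis treats the negatives as independent draws, so only their number enters.
Independence assumptions on the negatives are also made in recent work on contrastive learning~\cite{li}.

With recombined negatives, the empirical loss is an incomplete U-statistic~\cite{blom}.
Concentration for a single function is known for arbitrary choices of pairs~\cite{ke,maurer}.
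Cl\'emen\c{c}on, Colin and Bellet~\cite{ccb} proved uniform bounds for random pairs.
For VC-major classes they showed that $O(n)$ random pairs retain the rate of all pairs, which improves on using all pairs of a subsample.
However, averages over all pairs converge uniformly far beyond VC classes~\cite{ag,hms,lm}, even for classes on which independent pairs fail~\cite{hms}.
These works do not determine how much of this advantage survives when only some pairs are kept.

We answer this question for every choice of pairs, with an upper bound and one model on which the bound is always attained up to a constant (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
Evaluating the bound reverses the comparison in~\cite{ccb}: in the worst case, a full grid on a subsample is the best choice and random pairs are the worst (Theorem~\ref{thm:size}).
We then show that the samplers that work for every model are exactly those that are asymptotically mixtures of large grids (Theorem~\ref{thm:universal}).
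Finally, we construct designs that contain no large grid and yet nearly preserve every polynomial rate (Theorem~\ref{thm:signs}).

\section{Preliminaries}
Let $\mathcal{X},\mathcal{Y}$ denote finite sets of vectors in $\mathbb{R}^d$.
A score is a measurable real function with $f(\mathcal{X},\mathcal{Y})=f(\mathcal{Y},\mathcal{X})$.
As a function of sets, it is permutation invariant.
We fix an $L$-Lipschitz loss $\varphi:\mathbb{R}\to[0,\infty)$ that takes every value in $(0,1)$, such as the logistic, hinge or margin loss.
We write $[n]=\{1,\dots,n\}$, and logarithms are natural unless a base is shown.

\subsection{Set-to-set matching with recombined negatives}
The positive pairs $Z_i=(\mathcal{X}_i,\mathcal{Y}_i)$ are i.i.d.\ with law $p^+$, and the learner sees the first $n\geq2$ of them.
Let $\Omega_n=\{(i,j)\in[n]^2: i\neq j\}$.
For $(i,j)\in\Omega_n$, the law $p^-$ of $(\mathcal{X}_i,\mathcal{Y}_j)$ is the product of the marginals of $p^+$.

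\begin{definition}[Matching problem]
A matching problem consists of $p^+$ and a countable class $\mathcal{F}$ of scores such that $\varphi(f(Z^+)-f(Z^-))\in[0,1]$ almost surely whenever $f\in\mathcal{F}$, $Z^+\sim p^+$ and $Z^-\sim p^-$.
The expected loss $R(f)$ is the mean of this quantity for independent $Z^+$ and $Z^-$.
\end{definition}

\begin{definition}[Design and generalization gap]
A design is a probability vector $w$ on $\Omega_n$.
Its empirical loss and generalization gap are
\begin{align}
\hat R_w(f)&\coloneqq\frac1n\sum_{l=1}^n\sum_{(i,j)\in\Omega_n}w_{ij}\,\varphi\bigl(f(Z_l)-f(\mathcal{X}_i,\mathcal{Y}_j)\bigr),\\
\Delta(w)&\coloneqq\sup_{f\in\mathcal{F}}|\hat R_w(f)-R(f)|.
\end{align}
\end{definition}
For $G\subseteq\Omega_n$, let $u_G$ be the uniform distribution on $G$.
Then $\hat R_{u_G}$ is the empirical loss of~\cite{kimura} with $m^+=n$ and $m^-=|G|$.

\subsection{Complexity on full grids}
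We measure a problem by its gap when $t$ positives are compared with an independent $t\times t$ grid of negatives.
Put $h_f(l,i,j)=\varphi(f(Z_l)-f(\mathcal{X}_i,\mathcal{Y}_j))-R(f)$.

\begin{definition}[Grid complexity and profile]
For $t\in\mathbb{N}$, the grid complexity is
\begin{align}
\Gamma_t\coloneqq\mathbb{E}\sup_{f\in\mathcal{F}}\Biggl|\frac1{t^3}\sum_{l=1}^{t}\sum_{i=t+1}^{2t}\sum_{j=2t+1}^{3t}h_f(l,i,j)\Biggr|.
\end{align}
A profile is a function $\gamma:[1,\infty)\to(0,\infty)$ with
\begin{align}\label{eq:profile}
\gamma(t)\leq\gamma(s)\leq\sqrt{t/s}\,\gamma(t)\qquad(1\leq s\leq t).
\end{align}
A problem has profile $\gamma$ if $\Gamma_t\leq\gamma(t)$ for all $t\in\mathbb{N}$.
\end{definition}
The main examples are $\gamma(t)=Ct^{-\alpha}$ with $0<\alpha\leq1/2$.
A grid average is a mean of averages of $t$ independent terms.
Symmetrization and contraction therefore give
\begin{align}
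\Gamma_t\leq4L\bigl(\mathcal{R}^+_t(\mathcal{F})+\mathcal{R}^-_t(\mathcal{F})\bigr)+t^{-1/2},
\end{align}
where $\mathcal{R}^\pm_t$ are the Rademacher complexities under $p^\pm$.
Thus $\Gamma_t$ is small whenever the complexity term in the margin bound of~\cite{kimura} is small.
This comparison is not used in the proofs.

\section{Optimal bound for an arbitrary design}
The bound is the cheapest way of writing a design as a signed combination of grids.

\begin{definition}[Block norm]
A $t$-block is a set $B=I\times J$, where $I,J\subseteq[n]$ are disjoint and $|I|=|J|=t$.
We call $t_B=t$ its side.
For $w\in\mathbb{R}^{\Omega_n}$, let
\begin{align}
\|w\|_\gamma\coloneqq\min\Bigl\{\sum_B|c_B|\,\gamma(t_B)\ :\ w=\sum_Bc_Bu_B,\ c_B\in\mathbb{R}\Bigr\},
\end{align}
where $B$ ranges over all blocks.
\end{definition}

\begin{lemma}\label{lem:dual}
Let $P_n$ be the polytope of all $A\in\mathbb{R}^{\Omega_n}$ such that $|\langle A,u_B\rangle|\leq\gamma(t_B)$ for every block $B$.
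Then $\|w\|_\gamma=\max_{A\in P_n}\langle A,w\rangle$, and $\gamma(n)\leq\|w\|_\gamma\leq\gamma(1)$ for every design.
If $A\in P_n$ and $I,J\subseteq[n]$ are disjoint with $|I|,|J|\leq t$, then
\begin{align}\label{eq:rect}
\Bigl|\sum_{i\in I,\,j\in J}A_{ij}\Bigr|\leq\sqrt{|I||J|}\;t\gamma(t).
\end{align}
\end{lemma}
\begin{proof}
The formula for $\|w\|_\gamma$ is linear programming duality.
The $1$-blocks give $|A_{ij}|\leq\gamma(1)$ on $P_n$, and the constant array $\gamma(n)$ belongs to $P_n$.
This proves the two bounds.
For \eqref{eq:rect}, suppose that $1\leq|I|\leq|J|$, the other case being symmetric.
Since $u_{I\times J}$ is a mixture of uniform distributions on $|I|$-blocks, the left side is at most $|I||J|\gamma(|I|)\leq|J|\sqrt{|I|t}\,\gamma(t)$.
Now use $|J|\leq t$.
\qed
\end{proof}

\begin{theorem}[Upper bound for every design]\label{thm:upper}
For every problem with profile $\gamma$ and every fixed design $w$,
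\begin{align}
\mathbb{E}\Delta(w)\leq3\|w\|_\gamma+\frac2n.
\end{align}
\end{theorem}
\begin{proof}
Let $V_f(i,j)=\frac1n\sum_{l\in[n]\setminus\{i,j\}}h_f(l,i,j)$.
Since $|h_f|\leq1$, we have $\Delta(w)\leq\sup_f|\langle V_f,w\rangle|+2/n$.
By the triangle inequality, it suffices to show that $\mathbb{E}\sup_f|\langle V_f,u_B\rangle|\leq3\gamma(t)$ for each $t$-block $B=I\times J$.

Call a product of three disjoint $s$-subsets of $[n]$ an $s$-box.
If $h_f$ is averaged against a mixture of uniform distributions on $s$-boxes, the expected supremum of the absolute value is at most $\Gamma_s$, by convexity.
We split $\langle V_f,u_B\rangle$ according to the position of $l$.

Let $r=n-2t$.
If $r>0$, the terms with $l\notin I\cup J$ form $r/n$ times such an average with $s=\min(r,t)$.
By \eqref{eq:profile}, they contribute at most
\[
\frac rn\gamma(\min(r,t))\leq\frac{\max(r,t)}n\gamma(t)\leq\gamma(t).
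\]
Terms with $l\in I$ occur only if $t\geq2$.
They form $(t-1)/n$ times such an average with $s=\lfloor t/2\rfloor\geq t/3$, obtained from two random disjoint $s$-subsets of $I$ and a random $s$-subset of $J$.
They contribute at most $\frac12\sqrt3\,\gamma(t)$, and so do the terms with $l\in J$.
The total is at most $(1+\sqrt3)\gamma(t)$.
\qed
\end{proof}

For the lower bound we let the model memorize, on any $n$ training points, exactly the patterns that the profile permits.
The permutation graphs of Holzman, Moran and Shlimovich~\cite{hms} memorize independent pairs in a similar way; see also~\cite{lm}.

\begin{theorem}[Lower bound for every design]\label{thm:lower}
Let $\gamma$ be a profile with $\gamma(1)\leq1/2$, and let $\epsilon\in(0,1)$.
There is a single problem with profile $\gamma$ such that, for every $n\geq2$, with probability at least $1-\epsilon$,
\begin{align}
\sup_{f\in\mathcal{F}}\bigl(R(f)-\hat R_w(f)\bigr)\geq(1-\epsilon)\|w\|_\gamma
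\end{align}
holds simultaneously for all designs $w$ on $\Omega_n$.
\end{theorem}
\begin{proof}
\emph{Construction.}
For $u\in[0,1)$, let $\mathcal{X}(u)=\{u\bm{e}_1\}$ and $\mathcal{Y}(u)=\{(2+u)\bm{e}_1\}$.
Fixed items may be added to obtain larger sets.
Let $Z_i=(\mathcal{X}(U_i),\mathcal{Y}(U_i))$ with $U_i$ uniform on $[0,1)$.

Let $a\geq1$ be an integer to be chosen, and put $N_n=2^{n+a}$.
The cells of level $n$ are the $N_n$ dyadic intervals of length $1/N_n$.
Let $\mathcal{G}_n$ be the finite set of functions
\[
g=\sum_{(i,j)\in\Omega_n}A_{ij}\,1_{C_i\times C_j},
\]
where $A$ is a vertex of $P_n$ and $C_1,\dots,C_n$ are distinct cells of level $n$.
As $n^2\leq N_n$,
\begin{align}\label{eq:mean}
|g|\leq\gamma(1),\qquad\Bigl|\int g\Bigr|\leq\frac{\gamma(1)n^2}{N_n^2}\leq\frac{\gamma(1)}{N_n}.
\end{align}
Let $\theta=1-\epsilon/2$, and choose $\psi$ with $\varphi(\psi(x))=x$ on $(0,1)$.
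Define
\[
f_g(\mathcal{X}(u),\mathcal{Y}(v))=\begin{cases}0&(u=v),\\-\psi\bigl(\frac12-\theta g(u,v)\bigr)&(u\neq v).\end{cases}
\]
Extend $f_g$ by symmetry, and by zero elsewhere.
Let $\mathcal{F}=\{f_g:g\in\bigcup_{n\geq2}\mathcal{G}_n\}$.
The loss of $f_g$ on any positive pair and a negative pair $(\mathcal{X}(u),\mathcal{Y}(v))$, $u\neq v$, equals $\frac12-\theta g(u,v)\in(0,1)$.

\emph{The profile.}
Fix $t$, and let $\mu,\nu$ be the empirical measures of two independent uniform samples of size $t$.
Then
\[
\Gamma_t=\theta\,\mathbb{E}\sup_g\Bigl|(\mu\otimes\nu)(g)-\int g\Bigr|.
\]
Call level $n$ fine if $N_n\geq2^{a/2}t^3$, and coarse otherwise.

With probability at least $1-2\cdot2^{-a/2}/t$, the $2t$ sample points lie in distinct cells of the first fine level, and hence of every fine level.
On this event, for $g$ of a fine level, $(\mu\otimes\nu)(g)=t^{-2}\sum_{I\times J}A_{ij}$ for some disjoint $I,J$ of size at most $t$.
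By \eqref{eq:rect}, this is at most $\gamma(t)$ in absolute value.
Together with \eqref{eq:mean}, this bounds the expected supremum over the fine levels by
\[
\gamma(t)+3\cdot2^{-a/2}\gamma(1)/t\leq(1+3\cdot2^{-a/2})\gamma(t).
\]

If level $n$ is coarse, then $t>2^{a/6}$ and $n<3\log_2t$.
Let $\xi$ be the maximum of $|\mu(C)-1/N_n|$ over the cells of this level, and define $\xi'$ from $\nu$ in the same way.
These variables are independent, and $\mathbb{E}\xi^2\leq\sum_C\operatorname{Var}\mu(C)\leq1/t$.
For any two cells,
\[
|\mu(C)\nu(C')-N_n^{-2}|\leq\xi\xi'+(\xi+\xi')/N_n.
\]
Hence the expected supremum over $\mathcal{G}_n$ is at most $\gamma(1)n^2\bigl(1/t+2/(N_n\sqrt t)\bigr)$.
Using $\sum_nn^22^{-n}\leq6$ and $\gamma(1)/\sqrt t\leq\gamma(t)$, the sum over all coarse levels is at most
\[
\gamma(t)\Bigl(\sup_{x>2^{a/6}}\frac{(3\log_2x)^3}{\sqrt x}+12\cdot2^{-a}\Bigr).
\]
The bracket does not depend on $t$ and tends to zero as $a\to\infty$.
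Since $\theta<1$, we can fix $a$ so that $2^{-a}\leq\epsilon/2$ and $\Gamma_t\leq\gamma(t)$ for all $t$.

\emph{The gap.}
With probability at least $1-\binom n2/N_n\geq1-\epsilon$, the points $U_1,\dots,U_n$ lie in distinct cells $C_1,\dots,C_n$ of level $n$.
Given $w$, take a vertex $A$ of $P_n$ with $\langle A,w\rangle=\|w\|_\gamma$, and form $g$ from $A$ and these cells.
Then
\[
\hat R_w(f_g)=\tfrac12-\theta\|w\|_\gamma,\qquad R(f_g)=\tfrac12-\theta\int g.
\]
By \eqref{eq:profile}, \eqref{eq:mean} and Lemma~\ref{lem:dual}, $|\int g|\leq2^{-a}\gamma(n)\leq\frac\epsilon2\|w\|_\gamma$.
The gap is therefore at least $\theta^2\|w\|_\gamma\geq(1-\epsilon)\|w\|_\gamma$.
\qed
\end{proof}

\begin{remark}
For $\gamma(1)\leq1/2$, the supremum of $\mathbb{E}\Delta(w)$ over problems with profile $\gamma$ lies between $\|w\|_\gamma$ and $3\|w\|_\gamma+2/n$.
The term $2/n$ is of lower order, since $\|w\|_\gamma\geq\gamma(1)/\sqrt n$.
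\end{remark}

\begin{remark}
The lower bound also holds for the excess loss of empirical risk minimization.
Fix $n$ and $w$, keep only level $n$, and add a score $f^*$ whose loss is the constant $\frac12-(1-\epsilon)\|w\|_\gamma$.
This finite class still has profile $\gamma$.
On the event in the proof, $f^*$ does not minimize $\hat R_w$.
Every minimizer $\hat f$ therefore satisfies $R(\hat f)-R(f^*)\geq(1-2\epsilon)\|w\|_\gamma$.
\end{remark}

\section{Bounds for random and in-batch negatives}
We now evaluate the block norm for the usual samplers.
The \emph{in-batch} design splits $[n]$ into batches of size $k+1$, which we assume divides $n$, and is uniform on the pairs $i\neq j$ in a common batch.
A \emph{random $m$-set} is a uniformly chosen $m$-subset of $\Omega_n$.
When $m=nk$, we also allow it to consist of a uniform $k$-subset of each row, chosen independently.

We use two classical facts.

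\begin{lemma}\label{lem:kst}
If $H\subseteq\Omega_n$ contains no $s$-block, then $|H\cap(I\times J)|\leq3t^{2-1/s}$ for all $I,J\subseteq[n]$ of size $t$.
\end{lemma}
\begin{proof}
The claim is trivial unless $t>3^s$.
Since $H$ avoids the diagonal, it contains no product of two $s$-sets at all.
The K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{kst} bounds the intersection by $(s-1)^{1/s}t^{2-1/s}+(s-1)t$.
Finally, $(s-1)^{1/s}\leq2$ and $s\leq3^{s-1}\leq t^{1-1/s}$.
\qed
\end{proof}

\begin{lemma}\label{lem:tail}
Let $G$ be a random $m$-set with $q=m/|\Omega_n|\leq1/2$.
For every $t$-block $B$ and $x>0$,
\[
\mathbb{P}\bigl[\,\bigl||G\cap B|/t^2-q\bigr|>x\,\bigr]\leq2\exp\bigl\{-\tfrac12t^2x^2\log(1/q)\bigr\}.
\]
\end{lemma}
\begin{proof}
The count $|G\cap B|$ is hypergeometric, or a sum of independent hypergeometric variables.
Its moment generating function is at most that of $\mathrm{Bin}(t^2,q)$~\cite[Theorem~4]{hoeffding}.
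The Chernoff bounds of~\cite[Theorem~1]{hoeffding} therefore bound the upper and lower tails by $e^{-\kappa_+t^2x^2}$ and $e^{-\kappa_-t^2x^2}$, where
\[
\kappa_+=\frac{\log((1-q)/q)}{1-2q}\geq\max\Bigl(2,\log\frac1{2q}\Bigr),\qquad\kappa_-=\frac1{2q(1-q)},
\]
and $\kappa_+=2$ at $q=1/2$.
Both constants are at least $\frac12\log(1/q)$.
\qed
\end{proof}

\begin{theorem}[Best, in-batch and worst designs]\label{thm:size}
Let $\gamma$ be a profile.
\begin{enumerate}
\item[(i)] Every $G\subseteq\Omega_n$ of size $m\geq1$ satisfies $\|u_G\|_\gamma\geq\gamma(\sqrt m)$, with equality if $G$ is a block.
\item[(ii)] If each row of $G$ has at most $k$ pairs, then $\|u_G\|_\gamma\geq\gamma(k)$.
The in-batch design has norm at most $\sqrt2\,\gamma(k)$.
\item[(iii)] Let $q=m/|\Omega_n|\in[1/n,1/2]$ and
\begin{align}
\tau\coloneqq\frac{\log n}{\log(1/q)}.
\end{align}
Every $G$ of size $m$ satisfies $\|u_G\|_\gamma\leq4\gamma(\tau)$.
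If $G$ is a random $m$-set, then with probability at least $1-2/(n^2-1)$, every design $w$ supported in $G$ satisfies $\|w\|_\gamma\geq\gamma(\tau)/6$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), the density of $G$ in a $t$-block is at most $\min(1,m/t^2)$.
Hence $\gamma(\sqrt m)1_G\in P_n$ by \eqref{eq:profile}, and Lemma~\ref{lem:dual} applies.
For a block, the reverse inequality holds by definition.

For (ii), the density is at most $\min(1,k/t)$, so $\gamma(k)1_G\in P_n$.
The in-batch design is a mixture of uniform distributions on blocks of side $\lfloor(k+1)/2\rfloor\in[k/2,k]$, which gives the upper bound.

For the upper bound in (iii), we use greedy decomposition into complete bipartite graphs, as in~\cite{ces,tuza}.
Partition $G$ by repeatedly removing a largest block.
Let $T$ be the side of the block containing a uniform element of $G$, so that $\|u_G\|_\gamma\leq\mathbb{E}\gamma(T)$.
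The elements with $T<s$ contain no $s$-block.
Lemma~\ref{lem:kst}, $m\geq qn^2/2$ and $1/n=q^\tau$ give
\[
\mathbb{P}[T<s]\leq3n^{2-1/s}/m\leq6q^{\tau/s-1}.
\]
For $2\leq y\leq\tau$, take $s=\lfloor\tau/y\rfloor+1\leq2\tau/y$ to obtain $\mathbb{P}[\tau/T\geq y]\leq12\cdot2^{-y/2}$.
For $y>\tau$ this probability is zero.
Thus
\[
\mathbb{E}\max(1,\tau/T)\leq8+\int_8^\infty12\cdot2^{-y/2}\,dy<11.
\]
By \eqref{eq:profile} and Jensen's inequality, $\mathbb{E}\gamma(T)\leq\sqrt{11}\,\gamma(\tau)$.

For the lower bound, apply Lemma~\ref{lem:tail} with $x=\sqrt{8\tau/t}$.
Each $t$-block fails with probability at most $2n^{-4t}$, and there are at most $n^{2t}$ of them.
Outside an event of probability at most $\sum_{t\geq1}2n^{-2t}=2/(n^2-1)$, every block therefore satisfies
\[
|\langle1_G-q,u_B\rangle|\leq\min\bigl(1,3\sqrt{\tau/t_B}\bigr).
\]
By \eqref{eq:profile}, $A=\gamma(\tau)(1_G-q)/3$ then belongs to $P_n$.
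For every design $w$ supported in $G$, we have $\langle A,w\rangle=\gamma(\tau)(1-q)/3\geq\gamma(\tau)/6$.
\qed
\end{proof}

\begin{remark}
For $\gamma(t)=1/(2\sqrt t)$ and $m=nk$ negatives, the worst-case gaps have the following orders.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Negatives & Worst-case gap\\
\hline
Independent draws from $p^-$, any $k$ & $1$\\
Random recombination, $1\leq k\leq(n-1)/2$ & $\sqrt{\log(n/k)/\log n}$\\
In-batch recombination & $k^{-1/2}$\\
One block, when one of size $m$ exists & $(nk)^{-1/4}$\\
All pairs, $k=n-1$ & $n^{-1/2}$\\
\hline
\end{tabular}
\end{center}
For the first row, note that the losses in Theorem~\ref{thm:lower} do not depend on the positive pair.
Hence $m$ independent negatives act as the design on $\{(2i-1,2i):i\in[m]\}\subseteq\Omega_{2m}$, and (ii) applies with one pair per row.
\end{remark}

\begin{remark}
No ratio of negatives to positives determines the gap.
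With two negatives per positive, its order ranges from $n^{-1/4}$ to $1$.
For random sampling it is still of order $1$ at $k=n^{0.99}$.
A random half of all pairs gives the same guarantee, up to constants, as batches of size $\log_2n$.
\end{remark}

\begin{remark}\label{rem:pool}
The lower bound in (iii) covers at most $m$ uniform draws, with or without replacement, because the drawn pairs can be padded to a random $m$-set.
Since Theorem~\ref{thm:lower} holds for all designs at once, it also covers any data-dependent selection or reweighting of negatives within a random pool.
\end{remark}

\section{Universal samplers}
We next drop the profile and ask which samplers never lose uniform convergence.

\begin{definition}[Universal sampler]
A sampler is a sequence of random designs $w_n$ on $\Omega_n$, independent of the data.
It is universal if $\mathbb{E}\Delta(w_n)\to0$ for every problem with $\Gamma_t\to0$.
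\end{definition}

\begin{definition}[Block mass]
For a design $w$, let $b_s(w)$ be the maximum of $\sum_Bc_B$ over nonnegative weights on $s$-blocks such that $\sum_Bc_Bu_B\leq w$ entrywise.
\end{definition}

\begin{theorem}[Characterization of universal samplers]\label{thm:universal}
A sampler is universal if and only if $\mathbb{E}b_s(w_n)\to1$ for every fixed $s$.
In particular, in-batch sampling is universal if and only if $k\to\infty$, and a random $m$-set is universal if and only if $m=n^{2-o(1)}$.
\end{theorem}
\begin{proof}
Suppose that the condition holds and that $\Gamma_t\to0$.
The function
\[
\gamma(t)=t^{-1/2}+\sup_{r\in\mathbb{N}}\Gamma_r\min\bigl(1,\sqrt{r/t}\bigr)
\]
is a profile of the problem and tends to zero.
When $b=b_s(w)>0$, we can write $w=bv+(1-b)v'$ for designs $v,v'$ with $\|v\|_\gamma\leq\gamma(s)$.
Since $\Delta$ is convex and at most $1$, Theorem~\ref{thm:upper} gives
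\[
\mathbb{E}\Delta(w_n)\leq3\gamma(s)+2/n+1-\mathbb{E}b_s(w_n).
\]
Let $n\to\infty$ and then $s\to\infty$.

For the converse, $b_1=1$ always, so fix $s\geq2$ and let $\gamma(t)=t^{-1/s}/2$.
For weights attaining $b_s(w)$, let $H$ be the support of $w-\sum_Bc_Bu_B$.
By maximality, $H$ contains no $s$-block.
Lemma~\ref{lem:kst} gives $1_H/6\in P_n$, so $\|w\|_\gamma\geq(1-b_s(w))/6$.
The problem of Theorem~\ref{thm:lower} with $\epsilon=1/2$ has $\Gamma_t\to0$ and
\[
\mathbb{E}\Delta(w_n)\geq\bigl(1-\mathbb{E}b_s(w_n)\bigr)/24.
\]
This proves the equivalence.

The in-batch design has $b_s=1$ if $k+1\geq2s$, and $b_s=0$ otherwise.
For any $G$ of size $m$, greedy removal of $s$-blocks gives $1-b_s(u_G)\leq3n^{2-1/s}/m$, which tends to zero if $m=n^{2-o(1)}$.
Suppose instead that $m\leq n^{2-\eta}$ for infinitely many $n$, with $0<\eta<1$.
Use Theorem~\ref{thm:size}(iii), padding to $n-1$ pairs as in Remark~\ref{rem:pool} if necessary.
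Along these $n$, the parameter $\tau$ is bounded.
Hence the gap of the problem in Theorem~\ref{thm:lower} with $\gamma(t)=1/(2\sqrt t)$ does not tend to zero.
\qed
\end{proof}

The upper bounds so far used only nonnegative coefficients $c_B$.
One might therefore expect large blocks to be necessary even for the single profile $t^{-1/2}$.
This is false, so the signs in the block norm cannot be omitted.
For related comparisons of matrix norms with forbidden complete bipartite subgraphs, see~\cite{bht}.

\begin{theorem}[Nearly optimal designs without large blocks]\label{thm:signs}
For every $\eta>0$ there is an integer $s$ such that, for all large $n$, some nonempty $G\subseteq\Omega_n$ contains no $s$-block and satisfies
\begin{align}
\|u_G\|_\gamma\leq n^\eta\gamma(n)\quad\text{for every profile }\gamma.
\end{align}
\end{theorem}
\begin{proof}
Let $\epsilon=\min(\eta/7,1/5)$, and choose $\beta>0$ with $\beta^\epsilon\leq\epsilon/10$.
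In particular, $\beta\leq\epsilon/10$.
Put $s=\lceil2/\beta\rceil$, $r=\lfloor n/2\rfloor$ and $D=\lceil4\beta^{-1}\log n\rceil$.
For large $n$ we have $\beta D\leq5\log n$.
Fix an $r$-block $I_0\times J_0$.
Give its $2r$ indices independent labels $x_i\in\{0,1\}^D$ with i.i.d.\ Bernoulli$(\beta)$ coordinates.
Let $G$ consist of the pairs in $I_0\times J_0$ whose labels have disjoint supports, and let $M$ be its $r\times r$ indicator matrix.

\emph{Blocks and size.}
If an $s$-block lies in $G$, then in each coordinate all labels on one of its two sides vanish.
The expected number of $s$-blocks is thus at most
\[
n^{2s}(2e^{-\beta s})^D\leq(2e^{-\beta s/2})^D\leq(2/e)^D\to0.
\]
Each entry of $M$ has mean $q=(1-\beta^2)^D\geq n^{-10\beta}\geq n^{-\epsilon}$.
Entries sharing neither a row nor a column are independent, so $\operatorname{Var}|G|\leq2r^3q$.
With probability tending to one, $G$ therefore contains no $s$-block and has $|G|\geq qr^2/2$.

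\emph{Spectral decomposition.}
On one coordinate, the disjointness kernel acts on $L^2$ of the Bernoulli law as the matrix
\[
\begin{pmatrix}1-\beta&\sqrt{\beta(1-\beta)}\\\sqrt{\beta(1-\beta)}&0\end{pmatrix}.
\]
Its largest eigenvalue is at least $1-\beta$.
By the determinant, the other lies in $[-\beta,0]$, and by the trace, the largest is at most $1$.
Taking tensor products, $M_{ij}=\sum_\alpha\lambda_\alpha e_\alpha(x_i)e_\alpha(x_j)$, where the $e_\alpha$ are orthonormal for the law of a label and
\[
\sum_\alpha|\lambda_\alpha|^{1+\epsilon}\leq(1+\beta^{1+\epsilon})^D\leq n^{5\beta^\epsilon}\leq n^\epsilon.
\]
Write $M=M_1+M_2$, where $M_1$ collects the terms with $|\lambda_\alpha|\geq n^{-4}$.
These terms have $\sum|\lambda_\alpha|\leq n^{5\epsilon}$, and the others have $\sum\lambda_\alpha^2\leq n^{-4+5\epsilon}\leq n^{-2}$.
For the nuclear and Frobenius norms, it follows that $\mathbb{E}\|M_1\|_*\leq rn^{5\epsilon}$ and $\mathbb{E}\|M_2\|_F^2\leq r^2/n^2$.
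By Markov's inequality, with probability at least $1/2$,
\[
\|M_1\|_*\leq4rn^{5\epsilon},\qquad\|M_2\|_F\leq2r/n.
\]
Fix labels for which these bounds and the conclusions of the previous step hold.

\emph{The block norm.}
Let $\gamma$ be any profile, and restrict $A\in P_n$ to $I_0\times J_0$.
Then $\|A\|_F\leq r\gamma(1)$.
We bound the operator norm by a standard level-set argument (cf.~\cite{bn}).
A vector with entries $z_1\geq\dots\geq z_r\geq z_{r+1}=0$ equals $\sum_{i\leq r}(z_i-z_{i+1})1_{[i]}$, and
\[
\sum_{i\leq r}(z_i-z_{i+1})\sqrt i\leq\sum_{i\leq r}\frac{z_i}{\sqrt i}\leq\sqrt{1+\log r}\,\|z\|_2.
\]
Splitting arbitrary vectors into positive and negative parts and applying \eqref{eq:rect} gives $\|A\|_{\mathrm{op}}\leq2(1+\log r)\,r\gamma(r)$.
Consequently,
\begin{align*}
\langle A,u_G\rangle&\leq\frac{\|A\|_{\mathrm{op}}\|M_1\|_*+\|A\|_F\|M_2\|_F}{|G|}\\
&\leq2n^\epsilon\Bigl(8(1+\log r)n^{5\epsilon}\gamma(r)+\frac{2\gamma(1)}n\Bigr).
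\end{align*}
By \eqref{eq:profile}, $\gamma(r)\leq\sqrt3\,\gamma(n)$ and $\gamma(1)/n\leq\gamma(n)$.
The right side is therefore at most $n^{7\epsilon}\gamma(n)$ once $n$ exceeds a threshold that does not depend on $\gamma$.
Lemma~\ref{lem:dual} completes the proof.
\qed
\end{proof}

\begin{remark}
By Lemma~\ref{lem:kst}, this design has at most $3n^{2-1/s}$ pairs.
For $\gamma(t)=1/(2\sqrt t)$, its worst-case gap is $O(n^{-1/2+\eta})$.
A random design of the same size has a worst-case gap bounded away from zero.
\end{remark}

\section{Conclusion and Discussion}
Given the complexity of a matching problem on full grids, the block norm is the best possible generalization bound for a design, up to a constant factor.
It depends on how the negatives are arranged, and random recombination is the least favorable arrangement over the whole range of Theorem~\ref{thm:size}(iii).

These are worst-case statements, and the class in Theorem~\ref{thm:lower} is built for the purpose.
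They are consistent with the good behavior of random pairs for VC-major classes~\cite{ccb}, and they show that such results need an assumption beyond fast convergence on full grids.
The following questions remain.
\begin{itemize}
\item Practical architectures. How large can the separation between in-batch and random negatives be for norm-constrained set networks?
\item Exact constants. Can the factor $3$ in Theorem~\ref{thm:upper} be replaced by $1+o(1)$?
\item Other objectives. Softmax losses couple the negatives of one anchor, and matching more than two sets leads to hypergraph designs. What replaces the block norm in these settings?
\end{itemize}

\end{document}
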